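# Half-space mass: a sharp dimension-free bias bound when the region has a margin

Claude

*Autonomous unpublished manuscript*

**Abstract** Half-space mass ranks a point by the expected proportion of data in a random half-space containing it. Its median was reported to have breakdown point 1/2. However, the half-spaces are drawn from a region built around the contaminated data, so outliers can change the geometry that defines the median. This paper determines their effect on the exact, full-sample version of the method. Suppose that $n$ clean points lie in a ball of radius $r$, that $m<n$ arbitrary points are added, and let $\beta=1-m/n$. We prove three results. (i) If the region is the convex hull of the data enlarged by a fixed factor $\lambda>1$, the median lies within $(\sqrt2/\pi+o(1))\,r\beta^{-3/2}$ of the center of the ball as $\beta\to0$, uniformly in the dimension and the sample size. A non-asymptotic bound holds for every $m<n$. (ii) In every dimension $d\ge3$, neither the exponent nor the leading constant can be lowered. (iii) If $\lambda=1$ and the median is sought in the convex hull, maximal robustness fails for $d\ge3$: three added points break down the median of any set of two or more distinct points in a hyperplane.

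**Keywords** Half-space mass · Data depth · Maximum bias · Breakdown point · Geometric median

## 1 Introduction

> "The breakdown point is, roughly, the smallest amount of contamination that may cause an estimator to take on arbitrarily large aberrant values." - Donoho and Huber (1983)

A depth function orders points from the center of a data cloud outwards, and its deepest point serves as a multivariate median. Tukey (1975) based such an ordering on the smallest mass of a half-space containing the point, and Donoho and Gasko (1992) studied the breakdown of the resulting median. Chen et al. (2015) replaced the smallest mass by an expected mass. Their *half-space mass* is cheap to compute, and it has since been used to detect adversarial inputs (Colombo et al. 2023). Their Theorem 3 states that the breakdown point of its median exceeds $(n-1)/(2n-1)$.

That theorem leaves two matters unsettled. First, it gives no bound on how far the median moves before it breaks down. Second, its proof does not account for the dependence of the sampling region on the outliers. Within this region, the median minimizes a sum of distances in a norm that the outliers help to choose. The known displacement bounds for geometric medians (Minsker 2015; Hsu and Sabato 2016; Comăneci and Plastria 2023) measure displacement in the distance that defines the median. They give no uniform Euclidean bound here, because the outliers can make the norm arbitrarily eccentric.

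We obtain the following results for the exact half-space mass, computed without subsampling. The size parameter of the region is $\lambda$, and $\beta=1-m/n$.

(i) For each $\lambda>1$, the displacement of the median is at most a constant times $r\beta^{-3/2}$, whatever the dimension and the positions of the $m<n$ outliers. The median may be sought in the region or in the whole space.

(ii) For $\lambda>1$ and $d\ge3$, the worst displacement of the median in the region is asymptotic to $(\sqrt2/\pi)r\beta^{-3/2}$, as $\beta\to0$ and $n-m\to\infty$ with $n$ even.

(iii) For $\lambda=1$, the median in the region has breakdown point $1/2$ when $d\le2$. When $d\ge3$, its breakdown point can be $3/(n+3)$ or less.

The main contribution is thus to replace a statement of finiteness by a sharp, dimension-free bound, and to show that the hypothesis $\lambda>1$ cannot be dropped from it. As far as we know, no bound that is uniform over the outliers was previously available for this median.

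Section 2 gives the definitions. Section 3 states the results and Sect. 4 proves them. Section 5 compares them with results for other medians. Section 6 discusses their scope, and Sect. 7 concludes.

## 2 Half-space mass

### 2.1 Definitions

Table 1 lists the main symbols. Datasets are counted with multiplicity.

**Table 1** Notations

| Symbol | Meaning |
|---|---|
| $D$, $Q$ | Clean and contaminating datasets in $\mathbb R^d$, of sizes $n$ and $m$ |
| $S$ | The observed dataset $D\cup Q$ |
| $\beta$ | $1-m/n$ |
| $a$, $r$ | Center and radius of the smallest Euclidean ball containing $D$ |
| $R$ | A compact convex set containing $S$, not a single point |
| $g$ | A standard Gaussian vector in $\mathbb R^d$ |
| $I(g)$, $w(g)$ | The interval $\{\langle g,z\rangle:z\in R\}$ and its length |
| $x_1$, $x^\perp$ | Components of $x=x_1e+x^\perp$ along and across a unit vector $e$ |
| $\kappa$ | $\sqrt{2/\pi}$, the mean absolute value of a standard normal variable |
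| $C$, $c$ | Positive constants, absolute unless stated otherwise, which may change between lines |

We use the law of half-spaces generated by Algorithms 1 and 2 of Chen et al. (2015). A uniformly random direction is drawn, represented here by $g$, and then a split point is drawn uniformly from $I(g)$.

**Definition 1** The half-space mass $HM(x|S)$ is the expected proportion of points $X\in S$ for which $\langle g,X\rangle$ and $\langle g,x\rangle$ lie on the same side of the split point.

Let $c_g(x)$ be the point of $I(g)$ nearest to $\langle g,x\rangle$. Given $g$, the split separates $x$ from $X$ with probability $|c_g(x)-\langle g,X\rangle|/w(g)$. Hence

$$HM(x|S)=1-\frac{\Phi(x)}{|S|},\qquad \Phi(x):=\sum_{X\in S}E\,\frac{|c_g(x)-\langle g,X\rangle|}{w(g)}.\tag{1}$$

For $x\in R$ this becomes

$$\Phi(x)=\sum_{X\in S}N(x-X),\qquad N(v):=E\,\frac{|\langle g,v\rangle|}{w(g)}.\tag{2}$$

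**Definition 2** Let $\Omega\supseteq R$ be closed and convex. A *median over $\Omega$* is any maximizer $T$ of $HM(\cdot|S)$ on $\Omega$. The *breakdown point* $\epsilon(T,D)$ is the smallest value of $m/(n+m)$ for which the medians of $D\cup Q$ form an unbounded set as $Q$ ranges over datasets of size $m$.

Two choices of $\Omega$ are natural. One is $\Omega=R$, where $HM$ is concave and where Theorem 2 of Chen et al. (2015) places the median. The other is $\Omega=\mathbb R^d$, on which $HM$ is not concave.

### 2.2 The region and its margin

The algorithm stretches the range of the projected data about its midpoint by a factor $\lambda\ge1$. With $K=\operatorname{conv}S$, the stretched intervals are the projections of

$$R_\lambda=K+\tfrac{\lambda-1}{2}(K-K).$$

The default value is $\lambda=1$, for which the region is the convex hull.

**Definition 3** The region $R$ has *margin* $\gamma\in(0,\frac12]$ if $X+\gamma(R-R)\subseteq R$ for every $X\in S$.

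By convexity, the inclusion then holds at every point of $K$. In particular it holds at $a$, which lies in $\operatorname{conv}D$. Since $R_\lambda-R_\lambda=\lambda(K-K)$, the region $R_\lambda$ has margin $(\lambda-1)/(2\lambda)$ when $\lambda>1$.

## 3 Properties of the median

This section states the results. All proofs are in Sect. 4.

### 3.1 A dimension-free bias bound

For the two lemmas below, suppose that $R$ is not a segment and is scaled to have diameter 1. Choose a unit vector $e\in R-R$. Put $W=w(g^\perp)$, and let $M>0$ be the median of $W$. A small $M$ means that $R$ resembles a needle pointing along $e$.

**Lemma 1** *The following hold.*

*(a) $\max(|g_1|,W/2)\le w(g)\le|g_1|+W$, and $Ew(g)\le C(1+M)$.*

*(b) $P(w(g)\le s)\le 2s^2/M$ for $s>0$.*

*(c) $N(v)\le C\|v\|\,(1+\log_+(1/M))/(1+M)$.*

*(d) If $0<\|v\|\le1$, then $E\min(1,|\langle g,v\rangle|/|g_1|)\le C\|v\|(1+\log(1/\|v\|))$.*

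**Lemma 2** *Let $R$ have margin $\gamma$, and let $p$ be the mean of $S$. For every unit vector $u$, the function $\tau\mapsto\Phi(p+\tau u)$ is strictly increasing for $\tau\ge C(1+M)/\gamma$. Hence medians over $\Omega$ exist, and they satisfy $\|T-a\|\le C(1+M)/\gamma$.*

These lemmas lead to the main theorem, in which $R$ may depend on $D$ and $Q$ in any way.

**Theorem 1** *Let $0\le m<n$, and let $R$ have margin $\gamma$. For every $d$ and every closed convex $\Omega\supseteq R$, each median $T$ over $\Omega$ satisfies*

$$\|T-a\|\le r\left(\frac{\sqrt2}{\pi}\,\beta^{-3/2}+C\gamma^{-3}\beta^{-5/4}\log\frac2\beta\right),\tag{3}$$

*where $C$ is an absolute constant.*

### 3.2 Breakdown point

**Corollary 1** *Let $R=R_\lambda$, and suppose that the points of $D$ are not all equal. Then $\epsilon(T,D)=\frac12$ in each of the following cases:*

*(a) $\lambda>1$, with $d$ arbitrary and $\Omega=R$ or $\Omega=\mathbb R^d$;*

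*(b) $\lambda=1$, $d\le2$ and $\Omega=R$. In this case (3) holds with $\gamma=\frac14$.*

### 3.3 Sharpness

The lower bounds come from sending one outlier to infinity. A *spatial median* of a dataset is a minimizer of the sum of Euclidean distances to its points. It always lies in their convex hull.

**Lemma 3** *Fix $\lambda\ge1$, a unit vector $e$, a dataset $S_0$ not contained in a line parallel to $e$, and $X_0\in S_0$. Let $T_L$ be a median of $S_0\cup\{X_0+Le\}$ over its region $R_\lambda$. Suppose that $T_L\to t$ along a sequence $L\to\infty$. Then:*

*(a) $t^\perp$ is a spatial median of $\{X^\perp:X\in S_0\}$;*

*(b) if $t\notin S_0$, then $\sum_{X\in S_0}\big(1-\frac2\pi\angle(e,t-X)\big)\ge1$;*

*(c) if $\lambda=1$, then $t\in\operatorname{conv}S_0+[0,\infty)e$.*

**Theorem 2** *Let $d\ge3$, $\lambda\ge1$ and $\Omega=R=R_\lambda$. Let $n$ be even and $2\le m<n$. If $D$ consists of $n/2$ copies of each of two points at distance $2r$, then*

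$$\sup_{|Q|=m}\|T-a\|\ \ge\ \frac{r\cot(\pi\beta/2)}{\sqrt{2\beta+2/n}}.\tag{4}$$

Fix $\lambda>1$, $d\ge3$ and $\Omega=R_\lambda$, and let $n$ be even. Together, (3) and (4) give

$$\sup_{D,Q}\frac{\|T-a\|}{r}=\Big(\frac{\sqrt2}{\pi}+o(1)\Big)\beta^{-3/2}\qquad\text{as }\beta\to0,\ n-m\to\infty,$$

with an error term that is uniform in $d$. At $m=n-1$, the supremum is of exact order $n^{3/2}$.

### 3.4 Breakdown without a margin

**Theorem 3** *Let $\Omega=R=R_1$ and $n\ge2$. Let $e,u$ be orthonormal, put $h=\max_{X\in D}\langle u,X\rangle$, and suppose that the $n$ projections $X^\perp$, $X\in D$, are at mutual distances at least $s>0$. If $k$ is an integer with*

$$k>1+\frac2s\sum_{X\in D}\big(h-\langle u,X\rangle\big),\tag{5}$$

*then $\epsilon(T,D)\le(k+1)/(n+k+1)$.*

**Corollary 2** *Let $\Omega=R=R_1$ and $d\ge3$.*

*(a) If $D$ consists of $n\ge2$ distinct points in a hyperplane, then $\epsilon(T,D)\le3/(n+3)$. The same holds for all sufficiently small perturbations of $D$.*

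*(b) Let $D$ be an i.i.d. standard Gaussian sample, with $n\to\infty$ and $d/\log n\to\infty$. With probability tending to one, $\epsilon(T,D)\le3/n+4\sqrt{(\log n)/d}$.*

Part (a) covers every dataset of $2\le n\le d$ distinct points. It shows that Theorem 3 of Chen et al. (2015) is false for the default $\lambda=1$ when the median is taken over the region.

## 4 Proofs

We use three published facts about Gaussian measure. Below, symmetric means symmetric about the origin, and a slab is a set $\{x:|\langle x,v\rangle|\le1\}$.

**(G1)** (Latała and Oleszkiewicz 1999) Let a closed symmetric convex set $B$ and a slab $B'$ have equal Gaussian measure. Then $P(g\in sB)\le P(g\in sB')$ for $0\le s\le1$, and the reverse inequality holds for $s\ge1$. Consequently, if $q$ is a non-zero seminorm and $q(g)$ has median $M_q$, then
$$P(q(g)\le sM_q)\le s\quad(s>0),\qquad Eq(g)^3\le CM_q^3\le 8C\,(Eq(g))^3 .$$

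**(G2)** (Khatri 1967; Šidák 1967) A symmetric convex set and a slab are non-negatively correlated events. Integrating over levels gives $E[|\langle g,v\rangle|f(g)]\le\kappa\|v\|\,Ef(g)$ for every $f\ge0$ with symmetric convex superlevel sets.

**(G3)** (see Ledoux 2001) If $f$ is 1-Lipschitz and $f(g)$ has median $M_f$, then $P(f(g)\le M_f-s)\le\exp(-s^2/2)$ for $s>0$.

We also use two elementary identities for non-zero vectors $v,y$ at angle $\alpha$:

$$P(\langle g,v\rangle\langle g,y\rangle<0)=\frac\alpha\pi,\qquad E[\langle g,v\rangle\operatorname{sign}\langle g,y\rangle]=\kappa\|v\|\cos\alpha.\tag{6}$$

We often write $w$ for $w(g)$.

### 4.1 Proof of Lemma 1

The function $w$ is the support function of $R-R$. This set contains $\pm e$ and lies in the unit ball. Thus $w$ is a 1-Lipschitz seminorm with $w(g)\ge|g_1|$ and $|w(g)-W|\le|g_1|$. Also $EW\le CM$ by (G1). This proves (a).

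Since $g_1$ and $W$ are independent, (a) and (G1) give
$$P(w\le s)\le P(|g_1|\le s)\,P(W\le2s)\le s\min(1,2s/M),$$
which proves (b).

By (G2), $N(v)\le\kappa\|v\|E(1/w)$, and $E(1/w)=\int_0^\infty P(w\le s)s^{-2}\,ds$. If $M\le4$, the integral is at most
$$\int_0^1\min(1/s,2/M)\,ds+1\le2+\log_+(2/M).$$
If $M>4$, split it at $1$ and $M/4$. By (b) and (G3), it is at most
$$\frac2M+P(W\le M/2)+\frac4M\le\frac6M+\exp(-M^2/8)\le\frac CM.$$
This proves (c).

Finally, $|\langle g,v\rangle|/|g_1|\le\|v\|(1+|\zeta|)$ for a standard Cauchy variable $\zeta$. Integrating against its density gives (d). ∎

### 4.2 Proof of Lemma 2

Translate so that $p=0$. All points of $R$ then have norm at most 1. Write $g=\xi u+h$ with $h\perp u$, and put $\omega=w(h)$. As $R$ is not a segment, $\omega>0$ almost surely.

By Lemma 1(c), the function $\tau\mapsto\Phi(\tau u)$ is Lipschitz. For almost every $\tau$, its derivative is

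$$\sum_{X\in S}E\left[\frac{\xi\,\operatorname{sign}(\tau\xi-\langle g,X\rangle)\,\mathbf 1\{\tau\xi\in I(g)\}}{w(g)}\right].\tag{7}$$

Let $\tau\ge4$ and condition on $h$. Write $I(h)/\omega=[b_-,b_+]$, so that $b_+-b_-=1$. The numbers $z_X=\langle h,X\rangle/\omega$ have average zero and lie in $[b_-+\gamma,\,b_+-\gamma]$.

Substitute $\xi=\omega\sigma/\tau$. If $\tau\xi\in I(g)$, then $\tau|\xi|\le\omega+|\xi|$, so $|\sigma|\le2$. On the range $|\sigma|\le2$:

- $w(g)=\omega(1+O(1/\tau))$;
- the indicator in (7) equals $\mathbf 1\{b_-\le\sigma\le b_+\}$, except within $2/\tau$ of $b_\pm$;
- the sign in (7) equals $\operatorname{sign}(\sigma-z_X)$, except within $2/\tau$ of $z_X$;
- the density of $\xi$ equals $\frac\kappa2(1+O(\omega^2/\tau^2))$ and is at most $\frac\kappa2$.

All implied constants are absolute. The conditional expectation of the term for $X$ is therefore

$$\frac{\kappa\omega}{2\tau^2}\left[\frac{b_+^2+b_-^2}{2}-z_X^2+O\Big(\frac1\tau+\frac{\omega^2}{\tau^2}\Big)\right].$$

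Averaging the inequality $(b_+-\gamma-z_X)(z_X-b_--\gamma)\ge0$ shows that the average of $z_X^2$ is at most $-b_+b_--\gamma+\gamma^2$. Since $(b_+^2+b_-^2)/2\ge-b_+b_-$ and $\gamma-\gamma^2\ge\gamma/2$, the derivative (7) is at least

$$\frac{\kappa|S|}{2\tau^2}\left[\Big(\frac\gamma2-\frac C\tau\Big)E\omega-\frac{C}{\tau^2}E\omega^3\right].$$

Jensen's inequality gives $E\omega\le Ew\le C(1+M)$, so $E\omega^3\le C(1+M)^2E\omega$ by (G1). Hence (7) is positive once $\tau\ge C(1+M)/\gamma$. The last claim follows because $\Omega$ is closed and convex, $p\in\Omega$, and $\|p-a\|\le1$. ∎

### 4.3 Proof of Theorem 1

Suppose first that $R$ is a segment. By (1), $HM(x|S)$ is an average of univariate masses at points of $R$. If $x\notin R$, an endpoint of $R$ receives positive weight in this average. The univariate mass is maximal exactly at the univariate medians. These lie in $\operatorname{conv}D$ because $m<n$, and the margin keeps them away from the endpoints. Hence $\|T-a\|\le r$.

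Otherwise, translate and scale so that $a=0$ and $R$ has diameter 1. Then $r\le1$ and $I(g)\supseteq[-\gamma w,\gamma w]$. Choose the sign of $e$ so that $T_1\ge0$, and put

$$U=\langle g,T\rangle,\qquad\rho=\|T^\perp\|,\qquad\mu=\max(M,r),\qquad A=1+\log_+(1/\mu).$$

**Step 1: a preliminary bound.** For $X\in D$ we have

$$N(X)\le CrA/(1+M).\tag{8}$$

If $\mu=M$, this is Lemma 1(c). If $\mu=r$, it follows from Lemma 1(d), since $w\ge\max(|g_1|,|\langle g,X\rangle|)$.

For any real $z$, the triangle inequality gives
$$\sum_{X\in S}\big(|z-\langle g,X\rangle|-|\langle g,X\rangle|\big)\ge(n-m)|z|-2\sum_{X\in D}|\langle g,X\rangle|.$$
Take $z=c_g(T)$, for which $|z|\ge\min(|U|,\gamma w)$. As $\Phi(T)\le\Phi(0)$, we obtain

$$\beta\,E\min(|U|/w,\gamma)\le2\max_{X\in D}N(X).$$

With probability at least $1/4$, both $|U|\ge\|T\|/2$ and $w\le C(1+M)$ hold. Lemma 2 gives $\gamma\ge c\gamma^2\|T\|/(1+M)$. The expectation on the left is thus at least $c\gamma^2\|T\|/(1+M)$. By (8),

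$$\|T\|\le CrA/(\beta\gamma^2).\tag{9}$$

Let $A_0$ be a large absolute constant. If $A\le A_0\beta^{-1/4}/\gamma$, then (9) implies (3). There is also nothing to prove if $\|T\|\le r$. From now on assume that $A>A_0\beta^{-1/4}/\gamma$ and $\|T\|>r$. Then

$$\mu=\exp(1-A),\qquad\frac1\gamma\le A,\qquad\frac1\beta\le\gamma^4A^4,\qquad\|T\|\le C\mu A^5.\tag{10}$$

Put $\eta=(\log A)/A$. By the choice of $A_0$, every quantity $C\eta$ below is less than $1/2$.

**Step 2: the first-order condition.** Let $v$ be either $T$ or $T+\gamma e$. Since $0$ and $-\gamma e$ belong to $R$, the point $T-sv$ lies in $\Omega$ for $0\le s\le1$.

The right derivative of $s\mapsto c_g(T-sv)$ at zero is either $-\langle g,v\rangle$ or $0$. Let $H_v$ be the event that it is $-\langle g,v\rangle$. Up to null sets,
$$\{U\in\operatorname{int}I(g)\}\subseteq H_v\subseteq\{U\in I(g)\}\subseteq\{|U|\le w\}.$$
Write
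$$\sigma(g)=\frac1n\sum_{X\in D}\operatorname{sign}\langle g,T-X\rangle .$$

The right derivative of $\Phi(T-sv)$ at zero is non-negative. It may be computed under the expectation because $N(v)<\infty$. Each point of $Q$ contributes at most $|\langle g,v\rangle|\mathbf 1_{H_v}/w$ to the integrand. Hence

$$E\left[\mathbf 1_{H_v}\,\frac{\langle g,v\rangle\sigma(g)-(1-\beta)|\langle g,v\rangle|}{w}\right]\le0.\tag{11}$$

**Step 3: two lower bounds.** Choose a unit vector $e_2\perp e$ with $T^\perp=\rho e_2$, and let $g_2=\langle g,e_2\rangle$. Thus $U=T_1g_1+\rho g_2$. Put $y=\mu A^8$ and

$$G'=\{W\le MA,\ |g_2|\le A\},\qquad G=G'\cap\{|g_1|\ge y\}.$$

On $G$, (10) gives $|U|\le C\mu A^5(|g_1|+A)<\gamma|g_1|\le\gamma w$. So $G\subseteq H_v$ for both choices of $v$. Also $w\le(1+A^{-7})|g_1|$ on $G$.

The event $G'$ is independent of $g_1$, and its complement has probability at most $CA^{-3}$ by (G1). It follows that

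$$E\big[\mathbf 1_{H_v}|g_1|/w\big]\ge1-C\eta.\tag{12}$$

Replacing $g_1$ by $-g_1$ preserves $G$, and the average of $|\pm T_1g_1+\rho g_2|$ is at least $\rho|g_2|$. Therefore

$$E\Big[\mathbf 1_{H_v}\frac{|U|}{w}\Big]\ge\frac{\rho}{1+A^{-7}}\,E\big[|g_2|\mathbf 1_{G'}\big]\,E\Big[\frac{\mathbf 1\{|g_1|\ge y\}}{|g_1|}\Big]\ge(1-C\eta)\kappa^2A\rho.\tag{13}$$

For the last inequality, the first expectation is at least $\kappa-C/A$ by the Cauchy–Schwarz inequality. The second is at least $\kappa(\log(1/y)-\frac14)$, and $\log(1/y)=A-1-8\log A$.

**Step 4: displacement across the needle.** We claim that

$$\rho\le r+(1+C\eta)\frac{r}{\sqrt{2\beta}}.\tag{14}$$

Assume $\rho>r$. For $X\in D$, let $V=\langle g,X\rangle$, and let $F$ be the event that $U$ lies between $0$ and $V$. Put $\Delta_X=E[\mathbf 1_F|U|/w]$. Almost surely,
$$U\operatorname{sign}(U-V)=|U|-2|U|\mathbf 1_F.$$
So (11) with $v=T$, together with (13), gives

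$$(1-C\eta)\beta\kappa^2A\rho\le2\max_{X\in D}\Delta_X.\tag{15}$$

Put $y_0=\beta\mu/2$ and $s_0=\rho/\|T\|$. We bound $\Delta_X$ on three events that cover the sample space.

*The event $w<y_0$.* On $F$ we have $|U|\le|V|$. If $\mu=r$, then $|V|\le w$ shows that the contribution is at most $P(|g_1|<y_0)\le\beta r$. If $\mu=M$, then (G2) and Lemma 1(b) bound it by
$$r\,E\Big[\frac{\mathbf 1\{w<y_0\}}{w}\Big]\le r\left(\int_0^{y_0}\frac{2}{M}\,ds+\frac{2y_0^2}{M}\cdot\frac1{y_0}\right)=2\beta r.$$

*The event $|g_1|>s_0$.* Here $1/w\le\|T\|/\rho$. The angle $\alpha$ between $T$ and $T-X$ is acute, with $\sin\alpha\le r/\|T\|$. By (6),
$$E[\mathbf 1_F|U|]=\tfrac\kappa2\|T\|(1-\cos\alpha)\le r^2/\|T\|.$$
The contribution is at most $r^2/\rho$.

*The event $w\ge y_0$, $|g_1|\le s_0$.* Here $1/w\le1/\max(|g_1|,y_0)$. Write $X=X_1e+X_2e_2+X''$, with $X''$ orthogonal to $e$ and $e_2$. Then
$$V=\frac{X_2}{\rho}U+V_0,\qquad V_0=\Big(X_1-\frac{X_2T_1}{\rho}\Big)g_1+\langle g,X''\rangle,$$
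and $V_0$ does not involve $g_2$. The event $F$ says that $U$ lies between $0$ and $V_0/(1-X_2/\rho)$.

Given all coordinates of $g$ except $g_2$, the density of $U$ is at most $\kappa/(2\rho)$. By the Cauchy–Schwarz inequality, $E[V_0^2\mid g_1]\le r^2(1+g_1^2/s_0^2)$. Consequently
$$E\big[\mathbf 1_F|U|\,\big|\,g_1\big]\le\frac{\kappa\rho r^2}{4(\rho-r)^2}\Big(1+\frac{g_1^2}{s_0^2}\Big).$$
Moreover, by (10),
$$E\left[\frac{\mathbf 1\{|g_1|\le s_0\}\,(1+g_1^2/s_0^2)}{\max(|g_1|,y_0)}\right]\le\kappa\Big(\frac32+\log\frac1{y_0}\Big)\le(1+C\eta)\kappa A.$$

Adding the three contributions gives
$$\Delta_X\le2\beta r+\frac{r^2}{\rho}+(1+C\eta)\frac{\kappa^2A\rho r^2}{4(\rho-r)^2}.$$
The first term is at most $C/A$ times the left side of (15). The second is at most $C/A$ times the third. Thus (15) yields
$$\beta\le(1+C\eta)\frac{r^2}{2(\rho-r)^2},$$
which proves (14).

**Step 5: displacement along the needle.** Take $v=T+\gamma e$ in (11). The numerator there is at least
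$$\gamma\big(g_1\sigma(g)-(1-\beta)|g_1|\big)-2|U|.$$
Use $|g_1|\le w$, the first identity in (6), and (12). This gives

$$(1-C\eta)\beta\le\frac2\pi\max_{X\in D}\angle(e,T-X)+\frac2\gamma E\big[\mathbf 1_{H_v}|U|/w\big].$$

On $H_v$ we have $|U|/w\le\min(1,|U|/|g_1|)$. By Lemma 1(d), the last expectation is at most $C\|T\|^{1/2}$. By (10), this is exponentially small in $A$, and hence at most $C\gamma\beta/A$.

If $T_1>r$, each angle is at most its tangent, which is at most $(\rho+r)/(T_1-r)$. In all cases, therefore,

$$T_1\le r+(1+C\eta)\frac{2(\rho+r)}{\pi\beta}.$$

Combining this with (14), we get
$$\|T\|\le T_1+\rho\le(1+C\eta)\frac{\sqrt2}{\pi}\,r\beta^{-3/2}+\frac{Cr}{\beta}.$$
Finally, $A\ge A_0\beta^{-1/4}$ implies $\eta\le C\beta^{1/4}\log(2/\beta)$. This proves (3). ∎

### 4.4 Proof of Corollary 1

In case (a), Theorem 1 rules out breakdown for $m<n$.

In case (b), we use a theorem of Wendell and Hurter (1973): for any norm on the plane, some minimizer of the sum of distances to a finite dataset lies in its convex hull. The same is clear on a line. By (2), every median over $R_1$ therefore minimizes $\sum_XN(x-X)$ on the affine hull of $S$. Passing from $R_1$ to $R_2$ only halves $N$. So this point is also a median over $R_2$, which has margin $\frac14$, and Theorem 1 applies.

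Conversely, let $Q$ consist of $n$ copies of a point $Y$. For every $g$, the number $\langle g,Y\rangle$ is a univariate median of the projected data. By (1), $Y$ minimizes $\Phi$. Since $Y$ is arbitrary, breakdown occurs at $m=n$. ∎

### 4.5 Proof of Lemma 3

Translate so that $X_0=0$. We may work in the span of $S_0$ and $e$, since the region lies in this subspace and only the projection of $g$ onto it matters. In this proof, constants may depend on $S_0$, on $\lambda$, and on the bounded set in which $x$ and $v$ range.

Let $w_L$ be the width function of $\operatorname{conv}(S_0\cup\{Le\})$, and let $N_L$ be defined from $w_L$ as in (2). The parameter $\lambda$ only rescales this norm. Put $\tilde w=L|g_1|+\|g^\perp\|$, with $L\ge1$. We have
$$L|g_1|\le w_L\le L|g_1|+C\|g\|,\qquad w_L\ge c\|g^\perp\|-C|g_1|,$$
where the last bound holds because the projections of $S_0$ span $e^\perp$. Hence $w_L\ge c\tilde w\ge c\|g\|$, and

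$$E\Big[\|g\|\,\Big|\frac1{w_L}-\frac1{\tilde w}\Big|\Big]\le C\,E\frac{\|g\|^2}{\tilde w^2}=O(1/L).\tag{16}$$

The last estimate follows from $g_1^2/\tilde w^2\le L^{-2}$ and $E[\tilde w^{-2}\mid g^\perp]\le\kappa/(L\|g^\perp\|)$.

Integration in $g_1$ also gives
$$E[1/\tilde w\mid g^\perp]=\frac\kappa L\Big(\log L+O\big(1+\big|\log\|g^\perp\|\big|\big)\Big).$$
Since $|g_1|/\tilde w\le1/L$, it follows from (16) that

$$N_L(v)=\kappa^2\frac{\log L}{L}\|v^\perp\|+O(1/L).\tag{17}$$

Next consider the distant point. Outside the event $L|g_1|\le|\langle g,x\rangle|$,
$$|\langle g,x-Le\rangle|-L|g_1|=-\operatorname{sign}(g_1)\langle g,x\rangle.$$
The exceptional event has probability $O(1/L)$, and both sides are $O(w_L)$ everywhere. By (16) and the symmetry of $\tilde w$ in $g_1$,

$$N_L(x-Le)-N_L(Le)=-x_1E\big[|g_1|/\tilde w\big]+O(1/L)=O(1/L).\tag{18}$$

Choose $x\in\operatorname{conv}S_0$ such that $x^\perp$ is a spatial median of the projections. Insert (17) and (18) into $\Phi(T_L)\le\Phi(x)$, and multiply by $L/\log L$. In the limit,
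$$\sum_{X\in S_0}\|t^\perp-X^\perp\|\le\sum_{X\in S_0}\|x^\perp-X^\perp\|.$$
This proves (a).

For (b), move from $T_L$ towards $Le$, which keeps the point in the region. For large $L$ we have $T_L\notin S_0$, and optimality gives

$$\sum_{X\in S_0}E\left[\frac{\langle g,Le-T_L\rangle}{w_L}\operatorname{sign}\langle g,T_L-X\rangle\right]\ge E\,\frac{|\langle g,Le-T_L\rangle|}{w_L}.$$

The ratio $\langle g,Le-T_L\rangle/w_L$ is bounded by $\lambda$ in absolute value, and it tends to $\operatorname{sign}(g_1)$ almost surely. Dominated convergence and (6) give (b).

For (c), note that when $\lambda=1$ every $T_L$ lies in the closed set $\operatorname{conv}S_0+[0,\infty)e$. ∎

### 4.6 Proof of Theorem 2

Take orthonormal vectors $e,e_2,e_3$, and let the two clean points be $\pm re_3$, so that $a=0$. Let $B$ be the supremum in (4). We may assume that it is finite. Put

$$k=m-1,\qquad\rho=\frac{rk}{\sqrt{n^2-k^2}},\qquad Y=ye+(\rho+r)e_2.$$

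Let $S_0$ consist of $D$ and $k$ copies of $Y$, and use $re_3+Le$ as the last contaminating point. For fixed $y$, the medians have a limit point $t$ as $L\to\infty$, with $\|t\|\le B$.

The projections of $S_0$ are not collinear, so their spatial median is unique. It is $\rho e_2$, because the gradient of the sum of distances at that point is
$$\Big(\frac{n\rho}{\sqrt{\rho^2+r^2}}-k\Big)e_2=0.$$
By Lemma 3(a), $t=t_1e+\rho e_2$. In particular, $t\notin S_0$.

Both clean points give the same angle $\alpha=\angle(e,t-X)$, and $t_1=\sqrt{\rho^2+r^2}\,\cot\alpha$. Now let $y\to\infty$. Since $\|t\|\le B$, we have $\angle(e,t-Y)\to\pi$. Lemma 3(b) then gives
$$n(1-2\alpha/\pi)\ge k+1-o(1),$$
that is, $\alpha\le\pi\beta/2+o(1)$. Hence

$$B\ge\sqrt{\rho^2+r^2}\,\cot\frac{\pi\beta}2=\frac{r\cot(\pi\beta/2)}{\sqrt{1-k^2/n^2}}.$$

Since $1-k^2/n^2\le2(1-k/n)=2\beta+2/n$, this proves (4). ∎

### 4.7 Proof of Theorem 3

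Let $Y=ye+(h+y')u$ with $y'>0$. Let $S_0$ consist of $D$ and $k$ copies of $Y$. The projections of $S_0$ do not depend on $y$.

We first show that, for large $y'$, every spatial median $z$ of these projections has $\langle u,z\rangle>h$. Suppose that $\langle u,z\rangle\le h$, and take the right derivative of the sum of distances at $z$ in direction $u$.

- At most one clean projection is at distance less than $s/2$ from $z$, and it contributes at most 1.
- Every other clean projection contributes at most $(2/s)(h-\langle u,X\rangle)$.
- The point $z$ lies in the convex hull of the projections, so its component orthogonal to $u$ is bounded independently of $y'$. Each copy of $Y^\perp$ therefore contributes $-1+o(1)$ as $y'\to\infty$.

By (5), the derivative is negative for large $y'$, which is a contradiction. Fix such a $y'$. By compactness, there is $\delta>0$ such that all these spatial medians satisfy $\langle u,z\rangle\ge h+\delta$.

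Now suppose that the medians are bounded by some $B$ for all $Q$ of size $k+1$. Add the point $X_0+Le$, with $X_0\in D$, and take a limit point $t$ of the medians as $L\to\infty$. By Lemma 3(c),
$$t=(1-\theta)x+\theta Y+\tau e,\qquad x\in\operatorname{conv}D,\quad\theta\in[0,1],\quad\tau\ge0.$$
By Lemma 3(a), $h+\delta\le\langle u,t\rangle\le h+\theta y'$, so $\theta\ge\delta/y'$. For $y>0$ it follows that
$$B\ge t_1\ge\frac{\delta y}{y'}-\max_{X\in D}\|X\|.$$
This is false for large $y$. ∎

### 4.8 Proof of Corollary 2

For (a), take $u$ normal to the hyperplane. Since $d\ge3$, there is a unit vector $e\perp u$ that is parallel to no difference of two data points. The projections are then distinct and the sum in (5) vanishes, so $k=2$ is allowed. The inequality (5) is strict, so it survives small perturbations of $D$.

For (b), fix any orthonormal $e,u$. Each squared distance between two projections has the law of $2\chi^2_{d-1}$, and is less than $d$ with probability at most $\exp(-cd)$. By a union bound, we may take $s=\sqrt d$ with probability tending to one. Also with probability tending to one,
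$$h-\frac1n\sum_{X\in D}\langle u,X\rangle\le2\sqrt{\log n}.$$
Then (5) holds for $k=\lfloor4n\sqrt{(\log n)/d}\rfloor+2$, and Theorem 3 gives the claim. ∎

## 5 Relation to other data depth methods

Table 2 compares the results with the closest earlier bounds, rewritten in terms of $\beta$.

**Table 2** Breakdown points and displacement bounds, for $m<n$

| Median | Breakdown point | Bound on displacement divided by $r$ | Source |
|---|---|---|---|
| $L_2$ depth (spatial median) | $1/2$ | $1/\sqrt{\beta(2-\beta)}$ | Lopuhaä and Rousseeuw (1991); Minsker (2015) |
| Geometric median in a fixed norm | $1/2$ | $2/\beta$, with displacement and radius measured in that norm | Minsker (2015); Hsu and Sabato (2016) |
| Half-space mass, fixed $\lambda>1$ | $1/2$ | $(\sqrt2/\pi+o(1))\beta^{-3/2}$ as $\beta\to0$; sharp for $d\ge3$ over $R_\lambda$ | Theorems 1 and 2 |
| Half-space mass over $R_1$, $d\ge3$ | Can be $3/(n+3)$ or less | None in general | Corollary 2 |

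Suppose that hyperplanes were drawn from the motion-invariant measure, instead of by the algorithm. The direction $g$ would then receive a weight proportional to $w(g)$. By Crofton's formula, $N$ would be a multiple of the Euclidean norm, and the median over $R$ would be the spatial median. The same is true when $R$ is a ball. These cases are covered by the first row of Table 2.

For the law used by the algorithm, (17) shows that a single outlier can make the ratio $N(e_2)/N(e)$ arbitrarily large. The second row then gives no uniform Euclidean bound. The same obstacle applies to the results of Comăneci and Plastria (2023), which treat fixed, possibly asymmetric, gauges.

Two ideas in our proof come from this literature. The comparison of objective values in Step 1 is the triangle-inequality argument of Lopuhaä and Rousseeuw (1991). Differentiating towards the center of the clean data, in Step 4, follows Lemma 2.1 of Minsker (2015). What we add is the control of the data-dependent norm, the second test direction in Step 5, and the constructions based on Lemma 3.

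## 6 Discussion

The exponent $3/2$ arises in two stages. One distant outlier turns the region into a needle. Across the needle, the estimator behaves like a spatial median and can be moved by about $r/\sqrt{2\beta}$. Along the needle, the clean points resist through the angles in Lemma 3(b), and this multiplies the displacement by about $2/(\pi\beta)$. Near breakdown, and for $d\ge3$, half-space mass can therefore be displaced much further than $L_2$ depth, even when their breakdown points agree.

The same picture locates the gap in the proof of Chen et al. (2015). That proof sets aside the directions in which a distant candidate projects into the clean data, because these directions have vanishing probability. But each direction enters the slope of $HM$ with weight $1/w(g)$, and this weight depends on the outliers. By (17), directions nearly perpendicular to the needle can carry almost all of the slope. Without a margin, their pull drives the median along the boundary of the hull, as in Theorem 3.

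Our results have limits. They concern the exact expectation computed from the whole sample, and they do not cover finitely many sampled half-spaces or the subsampled estimator. We have not determined the breakdown point when $\lambda=1$ and the maximum is taken over all of $\mathbb R^d$. We do not claim that the remainder in (3), its dependence on $\gamma$, or the exponent in the plane is optimal.

## 7 Conclusions

This paper establishes three facts about the median of the exact, full-sample half-space mass.

First, when the region has a margin, the median obeys the dimension-free bound (3) under any contamination by $m<n$ points. In particular, its breakdown point is $1/2$ for every $\lambda>1$.

Second, the leading term $(\sqrt2/\pi)r\beta^{-3/2}$ of this bound is asymptotically attained over the region in every dimension $d\ge3$.

Third, the margin cannot be dropped. For $\lambda=1$ and $d\ge3$, three added points can break down the median over the convex hull, however large the sample is.

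## References

Chen, B., Ting, K. M., Washio, T., & Haffari, G. (2015). Half-space mass: a maximally robust and efficient data depth method. *Machine Learning*, *100*, 677–699.

Colombo, P., Picot, M., Noiry, N., Staerman, G., & Piantanida, P. (2023). Toward stronger textual attack detectors. arXiv:2310.14001.

Comăneci, A., & Plastria, F. (2023). Breakdown points of Fermat–Weber problems under gauge distances. arXiv:2306.13424.

Donoho, D. L., & Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Annals of Statistics*, *20*(4), 1803–1827.

Donoho, D. L., & Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* (pp. 157–184). Wadsworth.

Hsu, D., & Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, *17*(18), 1–40.

Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Annals of Mathematical Statistics*, *38*, 1853–1867.

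Latała, R., & Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability*, *27*(4), 1922–1938.

Ledoux, M. (2001). *The concentration of measure phenomenon*. American Mathematical Society.

Lopuhaä, H. P., & Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics*, *19*(1), 229–248.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*, *21*(4), 2308–2335.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, *62*, 626–633.

Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, Vol. 2 (pp. 523–531).

Wendell, R. E., & Hurter, A. P. (1973). Location theory, dominance, and convexity. *Operations Research*, *21*(1), 314–320.
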